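# BooVI Beyond Gaussian Posteriors: A Sharp Threshold at $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped value iteration (BooVI) explores by drawing posterior samples and extrapolating from their mean through one of their upper quantiles. Its regret has been analyzed for Gaussian posteriors, where all quantiles above the median are interchangeable. We ask which quantiles work for every log-concave prior, and find a sharp threshold at level $1-1/e$. Below it, an accurately estimated quantile can give linear regret at every temperature and every amount of extrapolation. Above it, $O(\log T)$ samples give $\widetilde O(\mathrm{poly}(D,H)\sqrt T)$ worst-case regret for every log-concave prior with mass $e^{-D}$ near each Bellman backup, regardless of the number of parameters. Here $H$ is the horizon and $T$ is the number of steps. With $d$ parameters and $D=\widetilde O(d)$, we recover the Gaussian rate $\widetilde O(\sqrt{d^3H^3T})$. For bandits at level $1-1/e+\delta$, the worst-case regret under the best tuning is $\widetilde\Theta(\min\{T,d^{3/2}\sqrt T/\delta\})$.

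## 1 Introduction

A prior is a convenient way to tell a reinforcement learning (RL) agent that values are bounded, ordered, or smooth. Such information is often expressed by a log-concave prior, for which the least-squares posterior remains tractable to sample. However, this posterior can be skewed, and it can put exponentially little mass on optimistic values. Two methods are commonly used to obtain worst-case guarantees from posterior sampling.

- One can inflate the variance, possibly keeping the best of several samples [3, 2, 25, 13]. These analyses need each sample to be optimistic with constant probability. This is verified for Gaussian perturbations and assumed for general function classes [13].
- One can add a term that favors high values to the log-posterior [26, 8, 14]. This accommodates general priors, but the resulting distribution is in general no longer log-concave.

BooVI, due to Liu, Cai, Yang and Wang [18], uses a third method. It samples from the least-squares posterior and acts greedily with respect to

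$$\text{sample mean}+\nu\cdot(\text{sample quantile}-\text{sample mean}).$$

For a Gaussian posterior, this reconstructs the elliptical bonus of [15], and changing the quantile level merely rescales $\nu$. Liu et al. prove a regret bound in that case and suggest that other priors may be used. For a skewed posterior, however, an upper quantile can lie below the mean. We therefore ask: *at which quantile levels does BooVI explore efficiently for every log-concave prior?*

The answer is governed by Grünbaum's constant $q_*=1-1/e\approx0.632$.

- **Above $q_*$, prior mass suffices** (Theorem 4.2). Unlike the bounds for general function classes in [24, 13, 8], ours assumes no bound on an eluder dimension or decoupling coefficient. In linear MDPs it gives the rate of [18], up to logarithmic factors that include the number of actions. It uses $O(\log T)$ samples per step, compared with $O(d^6T^4k)$ at episode $k$ in [18] and $\widetilde O(d)$ in [13].
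- **Below $q_*$, the regret can be linear** (Theorem 4.4). This happens for a uniform prior on a polytope, whatever the temperature and $\nu$. At level $q_*+\delta$, the same prior forces regret of order $d^{3/2}\sqrt T/\delta$, which matches our upper bound for bandits.
- **Extrapolation is essential.** With that prior, Thompson sampling and best-of-$N$ sampling have linear regret at every temperature until $NT$ is exponential in $d$.

**More Related Work:** The constant $q_*$ comes from Grünbaum's inequality [10, 19]. Comparing order statistics with those of an exponential sample is an idea of van Zwet [23] and Barlow and Proschan [4], which Lemma 3.1 applies to BooVI. Our prior mass condition is of the type used in Bayesian nonparametrics [9].

Posterior quantiles with levels tending to one are used in Bayes-UCB [16], and constant-level ensemble quantiles are analyzed for tabular MDPs in [7]. Thompson sampling has Bayesian regret bounds for general priors [22], and frequentist bounds for multi-armed bandits under strong log-concavity [20]. Variance-weighted bonuses attain the minimax rate in linear MDPs [12]. Our lower bound shows that BooVI cannot attain that rate uniformly over log-concave priors, in the regime of Theorem 4.4.

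## 2 Background

**Episodic Markov Decision Process.** We consider an MDP $(\mathcal S,\mathcal A,H,\mathcal P,r)$ with $A$ actions, played for $K\ge2$ episodes, and set $T=KH$. We write $x=(s,a)$ and $x_h^k=(s_h^k,a_h^k)$. The observed reward $r_h^k\in[0,1]$ may be random, with conditional mean $r_h(x_h^k)$. Let $[\mathcal P_hV](x)$ be the expectation of $V$ at the next state. The regret of policies $\pi^1,\dots,\pi^K$ is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

The initial state $s_1^k$ may depend on all earlier episodes, but not on the algorithm's random draws in episode $k$. The letters $c,C$ denote positive absolute constants.

**Log-Concave Measures.** A probability measure on $\mathbb R^d$ is log-concave if it has a log-concave density on some affine subspace. Point masses are included. We use three standard facts about such a measure $\mu$.

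- **(F1)** Log-concavity is preserved under product measures, affine images, and reweighting by a log-concave function. A log-concave law on $\mathbb R$ has a log-concave survival function [21].
- **(F2)** If $G=-G$ is closed and convex and $\mu(G)\ge3/4$, then $\mu(\mathbb R^d\setminus uG)\le e^{-u/2}$ for all $u\ge1$ [5].
- **(F3)** If $\mu'(d\omega)\propto e^{\langle b,\omega\rangle-\omega^\top M\omega/2}\mu(d\omega)$ with $M\succ0$, then $\mathrm{Cov}(\mu')\preceq M^{-1}$ [6]. Applying this to all exponential tilts shows that, under $\mu'$, the variable $\langle\phi,\omega\rangle$ is sub-Gaussian about its mean with variance proxy $\phi^\top M^{-1}\phi$.

## 3 Bootstrapped Value Iteration with a Log-Concave Prior

Let $Q_\omega(x)=\langle\phi(x),\omega\rangle$, where $\omega\in\mathbb R^d$ and $\|\phi(x)\|\le1$. Let $p_0$ be a log-concave prior. For $X\in\mathbb R^N$ with average $\bar X$ and $n$-th smallest entry $X_{(n)}$, define

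$$I_n(X)=(1-\nu)\bar X+\nu X_{(n)}.$$

The following is the algorithm of [18] with a constant sample size. We also allow the endpoint values $\beta=1$ and $\nu=1$.

> **Algorithm 1** BooVI
>
> **Require:** prior $p_0$, temperature $\sigma>0$, extrapolation $\nu\ge1$, sample size $N$, and levels $0<\alpha\le\beta\le1$ such that $[\alpha N,\beta N]$ contains an integer.
>
> **For** $k=1,\dots,K$:
> 1. Draw $n_k$ uniformly from the integers in $[\alpha N,\beta N]$. Set $\widetilde V_{H+1}^k=0$.
> 2. **For** $h=H,\dots,1$, draw $\omega_h^{k,1},\dots,\omega_h^{k,N}$ independently from
> $$\rho_h^k(d\omega)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_{\tau<k}\big(r_h^\tau+\widetilde V_{h+1}^k(s_{h+1}^\tau)-Q_\omega(x_h^\tau)\big)^2\Big\}\,p_0(d\omega).$$
> Let $\widetilde Q_h^k(x)$ be $I_{n_k}\big((Q_{\omega_h^{k,i}}(x))_{i\le N}\big)$ clipped to $[0,H-h+1]$. Set $\widetilde V_h^k(s)=\max_a\widetilde Q_h^k(s,a)$.
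> 3. Execute a policy $\pi^k$ that is greedy with respect to $\widetilde Q^k$.

**The Exponential Law Is Extremal.** By (F1), the posterior law of each $Q_\omega(x)$ is log-concave. The next lemma shows how far into its tail the statistic $I_n$ reaches.

**Lemma 3.1 (Extrapolation).** Let $\mu$ be a log-concave law on $\mathbb R$, and let $\psi(t)$ be its $(1-e^{-t})$-quantile for $t>0$. Let $E_1,\dots,E_N$ be independent standard exponentials, so that $X_i=\psi(E_i)$ are independent with law $\mu$. Whenever $E_{(n)}\ge\bar E$,

$$I_n(X)\ge\psi\big(I_n(E)\big),\tag{3.1}$$

with equality if $\mu$ is exponential. If $n\ge(q_*+\delta)N$ with $\delta>0$, then $I_n(X)\ge\psi(\nu\delta/3)$ with probability at least $1-2e^{-N\delta^2/3}$.

*Proof.* If $\mu$ is a point mass, then $\psi$ is constant. Otherwise, $\psi$ is the inverse of the increasing convex function $y\mapsto-\log\mu((y,\infty))$ on the interior of the support. In both cases $\psi$ is nondecreasing and concave. Hence $X_{(n)}=\psi(E_{(n)})$, and Jensen's inequality gives $\bar X\le\psi(\bar E)$. Since $E_{(n)}=(1-1/\nu)\bar E+I_n(E)/\nu$, concavity yields

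$$\psi\big(I_n(E)\big)\le\nu\psi(E_{(n)})-(\nu-1)\psi(\bar E)\le I_n(X).$$

For an exponential law, $\psi$ is affine and equality holds.

For the last claim, note that $\delta\le1/e$. The $(q_*+\delta/2)$-quantile of $E_1$ is $1-\log(1-e\delta/2)\ge1+e\delta/2$. Hoeffding's inequality gives $E_{(n)}\ge1+e\delta/2$ except with probability $e^{-N\delta^2/2}$. Chernoff's bound gives

$$\mathbb P(\bar E>1+\delta)\le e^{-N(\delta-\log(1+\delta))}\le e^{-N\delta^2/3}.$$

Outside these two events, $E_{(n)}-\bar E\ge\delta/3$, so $I_n(E)\ge\nu\delta/3$. ∎

Thus, at a fixed level above $q_*$, logarithmically many samples bound a quantile of level $1-e^{-\Omega(\nu)}$. At a level below $q_*$, the quantile of an exponential law is smaller than its mean, and extrapolation moves in the wrong direction.

**Remark 3.2 (Approximate Sampling).** Suppose each draw is within total variation distance $p/(NT)$ of its posterior, conditionally on the past. By coupling, the failure probability in Theorem 4.2 increases by at most $p$. Log-concave samplers reach this accuracy in polynomial time under the usual oracle and conditioning assumptions [19].

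## 4 Main Results

**Prior Mass.** Our only assumption relating the prior to the MDP is the following.

**Assumption 4.1.** The prior $p_0$ is log-concave. For some $D\ge1$ and $\varepsilon=H\sqrt{D/K}$,

$$p_0\big(\{\omega:\|Q_\omega-(r_h+\mathcal P_hV)\|_\infty\le\varepsilon\}\big)\ge e^{-D}$$

for every $h\in[H]$ and every measurable $V:\mathcal S\to[0,H-h]$.

We also fix $B\ge1$ with $p_0(\|\omega\|\le B)\ge3/4$.

**Regret Above the Threshold.**

**Theorem 4.2.** Suppose Assumption 4.1 holds and $\delta=\alpha-q_*>0$. Fix $p\in(0,1)$, let $\iota=\log(20T/p)$, and take $N\ge3\iota/\delta^2$. Set

$$R=D+\iota+\log N,\qquad \chi=\iota+\log(4NA),\qquad \nu=12R/\delta.$$

Take $\sigma=3H\sqrt N$ if $H\ge2$, and $\sigma=1$ if $H=1$. With probability at least $1-p$,

$$\mathrm{Regret}(K)\le C\nu\sigma H\sqrt K\cdot\min\Big\{\sqrt{d\chi\log(KRB)},\ (R+H\log A)\sqrt D\Big\}.\tag{4.1}$$

In particular, for $N=\lceil3\iota/\delta^2\rceil$,

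$$\mathrm{Regret}(K)=\widetilde O\Big(\delta^{-2}\sqrt{H^3T}\cdot\min\big\{D\sqrt d,\ (D+H)D^{3/2}\big\}\Big),$$

and $\delta^{-2}$ improves to $\delta^{-1}$ when $H=1$.

*Proof.* See Section 5 and Appendices A and B. ∎

The second bound in (4.1) depends on neither $d$ nor $B$.

**Remark 4.3 (Examples).** Suppose every backup $r_h+\mathcal P_hV$ equals some $Q_\theta$, as in a linear MDP [15].

(a) Let $p_0$ be uniform on a compact convex set $\Theta$ that contains these $\theta$ and lies in the ball of radius $B$. For $t\le1$, the set $\theta+t(\Theta-\theta)$ has mass at least $t^d$. Taking $t=1/(2B\sqrt K)$ gives $D=d\log(2B\sqrt K)$. At any fixed level above $q_*$, the regret is therefore $\widetilde O(\sqrt{d^3H^3T})$.

(b) If $\|\theta\|=O(H\sqrt d)$, the same rate holds for independent centered Gaussian or Laplace coordinates of scale $H$. Indeed, the cube of half-width $1/\sqrt{dK}$ about $\theta$ has mass $e^{-O(d\log(dT))}$.

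(c) Suppose $|\phi_j|\le2^{-j}$ and $\theta\in[-H,H]^d$, with the uniform prior on this cube. Only $O(\log K)$ coordinates need to be approximated, so $D=O(\log^2K)$ for every $d$.

**Sharpness of the Threshold.** A single prior gives all of our lower bounds.

**Theorem 4.4.** Let $m\ge720$ and $d=2m+2$. There are an MDP with $H=1$ and $A=2$, and a uniform prior on a polytope, with the following properties. For every $K\ge d$, Assumption 4.1 holds with $D=O(d\log K)$, and one can take $B=\sqrt d$.

Moreover, let $\sigma>0$, $\nu\ge1$ and $\delta\in[72/m,1/10]$ be arbitrary. In each case below, some deterministic sequence of initial states makes the stated bound hold with probability at least $1/2$.

1. If $\beta\le q_*-\delta$ and $N\ge C\delta^{-2}\log K$, then $\mathrm{Regret}(K)\ge K/4$.
2. If $q_*\le\alpha\le\beta\le q_*+2\delta$ and $N\ge C\delta^{-2}\log K$, then
$$\mathrm{Regret}(K)\ge c\min\{K,\ d^{3/2}\sqrt K/\delta\}.$$
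3. For any $N,\alpha,\beta$, if $\nu\le d/(20\log(2NK))$, then $\mathrm{Regret}(K)\ge K/4$.

*Proof.* See Appendix C. ∎

Take $H=1$, $[\alpha,\beta]=[q_*+\delta,q_*+2\delta]$ and $N=\lceil C\delta^{-2}\log K\rceil$. Over log-concave priors with $D=O(d\log K)$, Theorem 4.2 and part 2 match up to logarithmic factors in all of $d$, $K$ and $\delta$. Part 3 covers Thompson sampling and best-of-$N$ sampling, which have $\nu=1$.

The synthetic experiments of [18] use level $0.6$. That level exceeds the mean of their Gaussian posterior, but it is below $q_*$.

## 5 Proof Sketch

**Notation.** Let $\mathcal G_h^k$ be the information available just before the samples of timestep $h$ in episode $k$ are drawn. It includes $s_1^k$, $n_k$, and the samples of timesteps $h+1,\dots,H$. Define

$$f_h^k=r_h+\mathcal P_h\widetilde V_{h+1}^k,\qquad \zeta_h^k=\widetilde Q_h^k-f_h^k,\qquad \mathcal B_h^k=\{\omega:\|Q_\omega-f_h^k\|_\infty\le\varepsilon\},$$

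and $\|g\|_{k,h}^2=\sum_{\tau<k}g(x_h^\tau)^2$. Since $f_h^k\in[0,H-h+1]$, clipping can only move a value toward $f_h^k$, and $|\zeta_h^k|\le H$. The lemmas below use the parameters of Theorem 4.2, which satisfy $R\ge4$, $\sigma\ge H$ and $\nu\ge32R$.

**Concentration Events.** We first show that the posterior retains mass near the backup and is not too concentrated relative to the prior. The second property lets us treat the samples of the next timestep as if they came from the prior, which replaces a covering argument.

**Lemma 5.1.** There are events $\mathcal E_h^k\in\mathcal G_h^k$ whose intersection $\mathcal E$ has probability at least $1-p/10$, such that on $\mathcal E_h^k$,

$$\rho_h^k(\mathcal B_h^k)>e^{-4R},\tag{5.1}$$

$$\int\Big(\frac{d\rho_h^k}{dp_0}\Big)^2\exp\Big\{\frac{\|Q_\omega-f_h^k\|_{k,h}^2}{2\sigma^2}\Big\}\,dp_0\le e^{7R}.\tag{5.2}$$

*Proof.* See Appendix A. ∎

**Optimism and Estimation Error.** The mass in (5.1) is too small to be found by sampling, but it is large enough to be reached by extrapolation.

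**Lemma 5.2 (Optimism).** On $\mathcal E$, outside an event of probability at most $p/10$,

$$\sum_{k=1}^K\big[V_1^*(s_1^k)-\widetilde V_1^k(s_1^k)\big]\le\varepsilon T+H.$$

*Proof.* Fix $x$, condition on $\mathcal G_h^k$, and suppose $\mathcal E_h^k$ holds. Let $\psi$ be as in Lemma 3.1 for the posterior law of $Q_\omega(x)$. This law puts mass at most $e^{-4R}$ strictly above $\psi(4R)$, so (5.1) implies $\psi(4R)\ge f_h^k(x)-\varepsilon$. Since $\nu\delta/3=4R$, Lemma 3.1 gives

$$\mathbb P\big(\zeta_h^k(x)<-\varepsilon\mid\mathcal G_h^k\big)\le2e^{-\iota}.$$

Let $\mu_h^k$ be the law of $x_h$ under an optimal policy started at $s_1^k$. It is $\mathcal G_h^k$-measurable. By Fubini's theorem,

$$U=\sum_{k,h}\mathbf 1\{\mathcal E_h^k\}\,\mu_h^k(\zeta_h^k<-\varepsilon)$$

has expectation at most $2Te^{-\iota}=p/10$. Hence $\mathbb P(U>1)\le p/10$.

At an optimal action $a^*$,

$$V_h^*(s)-\widetilde V_h^k(s)\le-\zeta_h^k(s,a^*)+[\mathcal P_h(V_{h+1}^*-\widetilde V_{h+1}^k)](s,a^*).$$

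Iterating bounds the sum in the lemma by $-\sum_{k,h}\int\zeta_h^k\,d\mu_h^k$. On $\mathcal E$, this is at most $\varepsilon T+HU$. ∎

**Lemma 5.3 (Cumulative Estimation Error).** On $\mathcal E$, outside an event of probability at most $p/5$, the sum $\sum_{k,h}\zeta_h^k(x_h^k)$ is bounded by the right-hand side of (4.1).

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.2.* Because $\pi^k$ is greedy,

$$(\widetilde V_h^k-V_h^{\pi^k})(s_h^k)=\zeta_h^k(x_h^k)+[\mathcal P_h(\widetilde V_{h+1}^k-V_{h+1}^{\pi^k})](x_h^k).$$

Thus $\sum_k(\widetilde V_1^k-V_1^{\pi^k})(s_1^k)$ equals $\sum_{k,h}\zeta_h^k(x_h^k)$ plus a sum of $T$ martingale differences, each bounded by $2H$. By Azuma's inequality, the latter sum is at most $2H\sqrt{2T\iota}$ except with probability $e^{-\iota}$. Together with Lemmas 5.1 and 5.2, this gives

$$\mathrm{Regret}(K)\le\varepsilon T+H+2H\sqrt{2T\iota}+\sum_{k,h}\zeta_h^k(x_h^k).$$

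Since $\varepsilon T=H^2\sqrt{DK}$, the first three terms are $O(\nu\sigma H\sqrt K)$. Lemma 5.3 bounds the last term, and the failure probabilities sum to less than $p$. ∎

## 6 Conclusion

For Gaussian posteriors, the extrapolation step of BooVI is another way to inflate the variance. For log-concave posteriors it can be exponentially more effective, provided the quantile level exceeds $1-1/e$.

Our bounds match for $H=1$. We do not claim that the factor $\delta^{-2}$ for longer horizons, or the exponents of the dimension-free bound, are optimal. We also leave open the exact rate at the critical level and for intervals $[\alpha,\beta]$ that straddle it.

## A Proof of Lemma 5.1

The proof uses a change of measure in the PAC-Bayesian style.

**A fixed target.** Fix $(k,h)$ and $V:\mathcal S\to[0,H-h]$. Put

$$f=r_h+\mathcal P_hV,\qquad g=Q_\omega-f,\qquad \eta_\tau=r_h^\tau+V(s_{h+1}^\tau)-f(x_h^\tau),$$

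$$S(\omega)=\sum_{\tau<k}\eta_\tau g(x_h^\tau),\qquad W(\omega)=2|S(\omega)|-\tfrac12\|g\|_{k,h}^2.$$

Call $V$ *regular* at $(k,h)$ if $\int e^{W/\sigma^2}dp_0\le e^R$. Let $\mathcal E_h^k$ be the event that $\widetilde V_{h+1}^k$ is regular at $(k,h)$.

For deterministic $V$, the $\eta_\tau$ are martingale differences, each conditionally confined to an interval of length $H$. Hoeffding's lemma gives $\mathbb Ee^{W(\omega)/H^2}\le2$ for every $\omega$. Since $\sigma\ge H$, Jensen's inequality gives

$$\int e^{W/\sigma^2}dp_0\le\Big(\int e^{W/H^2}dp_0\Big)^{H^2/\sigma^2}.$$

By Markov's inequality,

$$\mathbb P(V\text{ is not regular})\le2e^{-\sigma^2R/H^2}.\tag{A.1}$$

**Consequences of regularity.** Suppose $\mathcal E_h^k$ holds, and take $V=\widetilde V_{h+1}^k$ and $\mathcal B=\mathcal B_h^k$. Then $d\rho_h^k/dp_0=\ell/Z$, where

$$\ell=\exp\Big\{\frac{2S-\|g\|_{k,h}^2}{2\sigma^2}\Big\},\qquad Z=\int\ell\,dp_0.$$

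Regularity gives

$$\int\ell^2e^{\|g\|_{k,h}^2/(2\sigma^2)}dp_0\le e^R,\qquad\text{and hence}\qquad Z\le e^{R/2}.\tag{A.2}$$

On $\mathcal B$ we have $\|g\|_{k,h}^2\le K\varepsilon^2\le\sigma^2R$, so $\ell^{-2}\le e^{W/\sigma^2+3R/2}$. Hölder's inequality and Assumption 4.1 yield

$$Z\ge\int_{\mathcal B}\ell\,dp_0\ge p_0(\mathcal B)^{3/2}\Big(\int_{\mathcal B}\ell^{-2}dp_0\Big)^{-1/2}\ge e^{-3R/2-5R/4}\ge e^{-3R}.$$

Combining this with (A.2) proves (5.1) and (5.2).

**The sampled target.** Since $\widetilde V_{H+1}^k=0$, (A.1) shows that $\mathcal E_H^k$ fails with probability at most $2e^{-R}$.

Now let $h<H$, so that $\sigma^2=9NH^2$. Given $n_k$, the function $\widetilde V_{h+1}^k$ is determined by its $N$ weights. Let $\Gamma\subset(\mathbb R^d)^N$ be the set of tuples of weights whose value function is not regular at $(k,h)$. This set depends only on earlier episodes and the independent variable $n_k$, so it is $\mathcal G_{h+1}^k$-measurable. By Fubini's theorem and (A.1),

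$$\mathbb E\,p_0^{\otimes N}(\Gamma)\le2e^{-9NR}.$$

On $\mathcal E_{h+1}^k$, inequality (5.2) and Cauchy–Schwarz give

$$(\rho_{h+1}^k)^{\otimes N}(\Gamma)\le\big(e^{7NR}p_0^{\otimes N}(\Gamma)\big)^{1/2}.$$

Taking expectations, we obtain $\mathbb P(\mathcal E_{h+1}^k\setminus\mathcal E_h^k)\le\sqrt2e^{-NR}\le2e^{-R}$. Summing over $(k,h)$ gives $\mathbb P(\mathcal E^c)\le2Te^{-R}\le p/10$. ∎

## B Proof of Lemma 5.3

The visited pair $x_h^k$ depends on the samples that are evaluated there. We remove this dependence by comparison with the uniform policy, as in [17].

**Lemma B.1.** Fix $k$. For each $h$, let $U_h$ be a nonnegative random function on $\mathcal S\times\mathcal A$, determined by $\mathcal G_h^k$ and the samples of timestep $h$. If $\mathbb E[U_h(x)\mid\mathcal G_h^k]\le1$ for all $x$ and $h$, then $\mathbb E\prod_hU_h(x_h^k)\le A^H$.

*Proof.* Condition on $\mathcal G_H^k$. Given all samples of the episode, the law of the trajectory is at most $A^H$ times its law under the uniform policy. The latter does not depend on the samples. For a fixed trajectory, integrating out the samples in the order $h=1,\dots,H$ gives $\mathbb E\prod_hU_h(x_h)\le1$. Fubini's theorem finishes the proof. ∎

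We prove the two bounds separately and omit the indices $(k,h)$ where possible.

**The bound involving $d$.** Set

$$L=18RB,\qquad G=\{\|\omega\|\le L\},\qquad \Lambda=\sum_{\tau<k}\phi(x_h^\tau)\phi(x_h^\tau)^\top+\frac{\sigma^2}{L^2}I_d,$$

and let $w(x)^2=\sigma^2\phi(x)^\top\Lambda^{-1}\phi(x)$. By (F2), $p_0(G^c)\le e^{-9R}$. On $\mathcal E_h^k$, (5.2) and Cauchy–Schwarz therefore give $\rho(G^c)\le e^{-R}$. Thus, on $\mathcal E$, all samples lie in $G$ outside an event of probability $NTe^{-R}\le p/20$.

Let $\rho'\propto e^{-\|\omega\|^2/(2L^2)}\rho$, and let $\bar Q(x)$ be the mean of $Q_\omega(x)$ under $\rho'$. By (F3), $Q_\omega(x)-\bar Q(x)$ is sub-Gaussian under $\rho'$ with proxy $w(x)^2$. Also, $\rho\le e^{1/2}\rho'$ on $G$. With the convention $0/0=0$, it follows that

$$\int_G\exp\Big\{\frac{(Q_\omega(x)-\bar Q(x))^2}{4w(x)^2}\Big\}d\rho\le\sqrt{2e}<3.\tag{B.1}$$

On $\mathcal E_h^k$, this implies

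$$\rho\big(|Q_\omega(x)-\bar Q(x)|>4w(x)\big)\le e^{-R}+3e^{-4}<1/4.$$

By (F2), a deviation larger than $32Rw(x)$ has probability at most $e^{-4R}$. Comparing with (5.1), we conclude that

$$|\bar Q(x)-f(x)|\le\varepsilon+32Rw(x)\le\varepsilon+\nu w(x).\tag{B.2}$$

Let $\xi(x)$ be the largest value of $|Q_\omega(x)-\bar Q(x)|/w(x)$ among the samples in $G$, or zero if there are none. By (B.1), Lemma B.1 applies to $U_h=e^{(\xi_h^k)^2/4}/(4N)$. Markov's inequality shows that, except with probability $Ke^{-\iota}\le p/20$, every episode satisfies

$$\sum_{h=1}^H\xi_h^k(x_h^k)^2\le4\big(H\log(4NA)+\iota\big)\le4H\chi.\tag{B.3}$$

When all samples lie in $G$, the unclipped BooVI value is within $2\nu\xi w$ of $\bar Q$. Using (B.2) and $\zeta\le H\le\nu\sigma$, we get

$$\zeta\le\varepsilon+\nu\sigma(1+2\xi)\min\{1,w/\sigma\}.$$

For each $h$, the elliptical potential lemma [1, Lemma 11] gives

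$$\sum_k\min\{1,w_h^k(x_h^k)^2/\sigma^2\}\le2d\log(1+KL^2/\sigma^2).$$

Cauchy–Schwarz and (B.3) now yield

$$\sum_{k,h}\zeta_h^k(x_h^k)\le\varepsilon T+C\nu\sigma H\sqrt{dK\chi\log(KRB)}.\tag{B.4}$$

**The dimension-free bound.** The regression targets change between episodes, so we use a potential that depends only on the visited pairs. Fix $h$ and define a probability measure on pairs of weights by

$$\Pi_k(d\omega,d\omega')=\frac1{Z_k}\exp\Big\{-\frac{\|Q_\omega-Q_{\omega'}\|_{k,h}^2}{4\sigma^2}\Big\}p_0(d\omega)p_0(d\omega').$$

It is log-concave, and $Z_k\le Z_1=1$. Restricting both weights to one of the sets in Assumption 4.1 gives

$$Z_{K+1}\ge e^{-2D-K\varepsilon^2/\sigma^2}\ge e^{-3D}.$$

Let $Y_x=Q_\omega(x)-Q_{\omega'}(x)$, and let $v_k(x)$ be the smallest $t\ge0$ with $\Pi_k(|Y_x|\le t)\ge3/4$. Then $\Pi_k(|Y_x|\ge v_k(x))\ge1/4$. Writing $v=v_k(x_h^k)$, we obtain

$$\frac{Z_{k+1}}{Z_k}\le1-\frac14\big(1-e^{-v^2/(4\sigma^2)}\big)\le1-\frac1{32}\min\{1,v^2/\sigma^2\}.$$

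Taking logarithms and summing gives

$$\sum_k\min\{1,v_k(x_h^k)^2/\sigma^2\}\le96D.\tag{B.5}$$

Next we compare the posterior with $\Pi_k$. We have

$$\|Q_\omega-Q_{\omega'}\|_{k,h}^2\le2\|Q_\omega-f\|_{k,h}^2+2\|Q_{\omega'}-f\|_{k,h}^2.$$

On $\mathcal E_h^k$, (5.2) and Cauchy–Schwarz thus give $\rho^{\otimes2}(\Gamma)\le e^{7R}\Pi_k(\Gamma)^{1/2}$ for every Borel set $\Gamma$. Take $\Gamma=\{|Y_x|>uv_k(x)\}$, where $u=48R+4H\log A$. By (F2), $\Pi_k(\Gamma)\le e^{-u/2}$. Restricting $\omega'$ to $\mathcal B_h^k$ and using (5.1), we find

$$\rho\big(|Q_\omega(x)-f(x)|>\varepsilon+uv_k(x)\big)\le e^{11R-u/4}=e^{-R}A^{-H}.$$

Let $U_h(x)$ be the indicator that $\mathcal E_h^k$ holds and some sample has such a deviation at $x$, divided by $Ne^{-R}A^{-H}$. Apply Lemma B.1 with all other factors equal to one. The indicated event occurs at $x_h^k$ with probability at most $Ne^{-R}$.

Hence, on $\mathcal E$ and outside an event of probability $p/20$, all $(k,h)$ satisfy

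$$\zeta_h^k(x_h^k)\le\min\big\{H,\ 2\nu(\varepsilon+uv_k(x_h^k))\big\}\le2\nu\varepsilon+2\nu u\sigma\min\{1,v_k(x_h^k)/\sigma\}.$$

By (B.5) and Cauchy–Schwarz,

$$\sum_{k,h}\zeta_h^k(x_h^k)\le2\nu\varepsilon T+2\nu u\sigma H\sqrt{96DK}.\tag{B.6}$$

Since $\varepsilon T\le\sigma H\sqrt{DK}$ and $\sqrt D\le\nu$, inequalities (B.4) and (B.6) prove the lemma. The three exceptional events have total probability at most $3p/20$. ∎

## C Proof of Theorem 4.4

The construction uses an uninformative safe action, as in [26]. It also makes noise in many coordinates bias a single direction, in the spirit of [11]. Here the bias is produced by the constraints of the prior.

**The instance.** Write $\omega=(1,\theta,u_1,\dots,u_m,z_1,\dots,z_m)$. Let $p_0$ be uniform on the polytope

$$0\le\theta\le1,\qquad |u_i|\le1-\theta,\qquad |z_i|\le1.$$

The true weight has $\theta=1$ and $u=z=0$. The states and the values of $Q_\omega$ are as follows, for $i\in[m]$ and $\Delta\in[0,1/4]$.

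| State | Action 1 | Action 2 |
|---|---|---|
| probe $i$ | $1/2+u_i/4$ | $1/2+u_i/4$ |
| test | $\theta$ | $1/2$ |
| decoy $(i,\Delta)$ | $1/2+z_i/2$ | $1/2+\Delta$ |

Rewards are Bernoulli$(1/2)$ at probes and deterministic elsewhere. All features have norm at most one. Remark 4.3(a) verifies Assumption 4.1 with $B=\sqrt d$.

**A nearly exponential posterior.** The *first sequence* presents each probe once and then repeats the test state. Put

$$b=\frac1{16\sigma^2},\qquad \kappa(u)=e^{-b(2-u)^2/2},\qquad J(t)=\int_{-t}^t\kappa(u)\,du,\qquad \lambda=\frac{J'(1)}{J(1)}.$$

After the probes, the posterior density of $\theta$ is proportional to $J(1-\theta)^m$. By symmetry, this holds for all observed rewards.

On $[-1,1]$, the derivative of $\log\kappa$ lies in $[b,3b]$. Hence $J(1)\le\kappa(1)\min\{2,1/b\}$. Since $J'(t)=\kappa(t)+\kappa(-t)$, we get

$$\lambda\ge\max\{1/2,b\},\qquad J'(t)\le J'(1)e^{3\lambda(1-t)}\quad(0\le t\le1).\tag{C.1}$$

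The variable $Y=m\lambda\theta$ has density proportional to

$$F(y)=\Big(\frac{J(1-y/(m\lambda))}{J(1)}\Big)^m\mathbf 1\{0\le y\le m\lambda\}.$$

This function is log-concave, with $F(0)=1$ and $(\log F)'(0)=-1$. Therefore $e^yF(y)$ is nonincreasing on $[0,\infty)$. It follows that $\int F\le1$ and that $Y$ is stochastically dominated by a standard exponential.

For $t=y/m\le1/10$, (C.1) gives

$$F(y)^{1/m}\ge1-te^{3t}\ge e^{-t-6t^2}.$$

The last step uses $e^{3t}\le1+4t$ and $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$. Thus $F(y)\ge e^{-y}(1-6y^2/m)$. This also holds for $y>m/10$, where the right-hand side is negative. Integrating against $y$ gives

$$\mathbb EY\ge1-36/m\ge1-\delta/2.\tag{C.2}$$

At the test state, action 2 leaves the posterior unchanged and incurs regret $1/2$. It is chosen whenever the sampled values of $Y$ satisfy

$$I_{n_k}(Y_1,\dots,Y_N)<m\lambda/2.\tag{C.3}$$

If (C.3) holds in all $K-m\ge K/2$ test episodes, the regret is at least $K/4$. Until (C.3) first fails, the samples have the law described above, so we may take a union bound over episodes.

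**Proof of part 3.** With probability at least $1/2$, all sampled values of $Y$ are at most $\log(2NK)$. As they are nonnegative,

$$I_{n_k}\le\nu\log(2NK)\le d/20<m/4\le m\lambda/2.$$

Hence (C.3) holds throughout.

**Proof of part 1.** Since $Y\ge0$ and $\mathbb EY^2\le2$, we have $\mathbb Ee^{-tY}\le e^{-t\mathbb EY+t^2}$ for $t\ge0$. Chernoff's bound and (C.2) control the sample mean. Stochastic domination and Hoeffding's inequality control the order statistic. In any one episode, except with probability $e^{-N\delta^2/16}+e^{-N\delta^2/2}$,

$$\bar Y\ge1-\delta,\qquad Y_{(n_k)}\le-\log(1-\beta-\delta/2).\tag{C.4}$$

This is valid for every $\beta\le q_*+2\delta$. For $N\ge C\delta^{-2}\log K$, its failure probability is at most $1/(2K)$.

If $\beta\le q_*-\delta$, then (C.4) gives

$$Y_{(n_k)}\le1-\log(1+e\delta/2)\le1-\delta\le\bar Y.$$

Hence $I_{n_k}\le Y_{(n_k)}\le1$ for every $\nu\ge1$, and (C.3) holds.

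**Proof of part 2.** Now (C.4) gives $Y_{(n_k)}\le1-\log(1-5e\delta/2)\le1+12\delta$. Therefore

$$I_{n_k}=Y_{(n_k)}+(\nu-1)(Y_{(n_k)}-\bar Y)\le3+13\delta\nu.$$

If $\nu\le m\lambda/(52\delta)$, then (C.3) holds because $m\lambda\ge360$, and the first sequence gives regret at least $K/4$. Otherwise, (C.1) implies

$$\nu\sigma\ge\frac m{52\delta}\max\Big\{\frac\sigma2,\frac1{16\sigma}\Big\}\ge\frac m{300\delta}.\tag{C.5}$$

In this case we use a *second sequence*, which cycles through the decoys $(1,\Delta),\dots,(m,\Delta)$ with

$$s_0=\min\{1,2\sigma\sqrt{m/K}\},\qquad \Delta=\min\{1/4,\nu s_0/80\}.$$

Suppose action 1 has been played $j\le K/m$ times at the current decoy. The posterior of its coordinate $z$ is proportional to $e^{-jz^2/(8\sigma^2)}$ on $[-1,1]$. Let $s=\min\{1,2\sigma/\sqrt j\}\ge s_0$, with $s=1$ when $j=0$.

This posterior is symmetric and has density at most $e^{1/2}/(2s)\le1/s$. Hence $\mathbb P(z\le s/10)\le0.6$. It is also sub-Gaussian with proxy $s^2$, by Hoeffding's lemma and (F3). Since $n_k\ge q_*N>0.632N$, we have

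$$z_{(n_k)}\ge s/10,\qquad \bar z\le s/20,$$

except with probability $2e^{-N/800}\le1/(2K)$.

On this event $I_{n_k}(z)\ge\nu s_0/20$. The BooVI value of action 1 is then at least $\min\{1,1/2+\nu s_0/40\}$, which exceeds $1/2+\Delta$. With probability at least $1/2$, the suboptimal action is therefore chosen in every episode. By (C.5) and $\nu\ge1$,

$$\mathrm{Regret}(K)=K\Delta\ge\frac K{80}\min\Big\{1,\frac{m^{3/2}}{150\,\delta\sqrt K}\Big\}\ge c\min\Big\{K,\frac{d^{3/2}\sqrt K}\delta\Big\}.\qquad∎$$
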